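# One Descent Step Suffices: A Short Convergence Proof for Differentially Private Distributed Trilevel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

DPDTO is a differentially private distributed method for trilevel optimization due to Jiao and Yang. Its main guarantee bounds the average squared gradient of a cutting plane Lagrangian after finitely many rounds. The original proof uses three lemmas and more than fifty numbered displays. We prove the bound in three short steps by treating a whole round as one biased gradient step. The proof needs no auxiliary lemma, allows every step size, and improves all the constants. For the cuts that DPDTO generates, it also removes the number of cuts from the smoothness constant. As in the original, the theorem concerns a single Lagrangian. We give the extra term that arises when the cuts change during the run, and show that it cannot be omitted.

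## 1 Introduction

In trilevel optimization, the constraint of an outer problem is itself a bilevel problem:

$$
\min_{x,y,z} f_1(x,y,z)\quad\text{s.t.}\quad y=\arg\min_{y'} f_2(x,y',z)\quad\text{s.t.}\quad z=\arg\min_{z'} f_3(x,y',z'). \tag{1}
$$

In the distributed setting, each $f_b=\frac1n\sum_i f_{b,i}$ is an average over $n$ workers holding private data. The DPDTO method of Jiao and Yang [5] replaces the two lower levels by cutting planes. It then applies clipped, noisy Gauss–Seidel updates to the resulting Lagrangian. Their convergence theorem [5, Theorem 4.4] bounds the average squared gradient over $T$ rounds by a clipping bias plus $\mathcal O(1/\sqrt T)$.

Their proof descends one block at a time, through $(x^{t+1},y^t,z^t)$ and $(x^{t+1},y^{t+1},z^t)$. The workers do not compute gradients at these points, and the theorem does not measure gradients there. One lemma is therefore needed to reach these points and another to return from them. This suggests a question: **can the theorem be proved without visiting the intermediate points?**

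It can. We compare every sampled gradient directly with the gradient at the start of the round, and descend once in the joint variable.

| | Proof in [5, Appendix E] | This proof |
|---|---|---|
| Descent inequalities per round | Three (Lemma E.2) | One |
| Worker–master discrepancy | Lemma E.1 | Not needed |
| Return from the intermediate points | Lemma E.3 | Not needed |
| Clipping bias | Indicator, Cauchy–Schwarz, Markov | One pointwise inequality |
| Numbered displays | 54 | 3 |

Our contributions are as follows.

1. We give a short, self-contained proof of the convergence theorem (Appendix A).
2. The proof yields a stronger bound, valid for every step size and with smaller constants (Theorem 4.3). The original bound follows term by term (Corollary 4.4).
3. We show that two conventions implicit in the original proof cannot simply be dropped (Appendix B). The proof in Appendix A does not depend on this discussion.

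## 2 Related Work

### 2.1 Differential Privacy and Biased Gradients

Per-sample clipping followed by Gaussian noise is the mechanism of DP-SGD [1]. The tools we use to analyze it are standard.

Telescoping a descent inequality is the nonconvex SGD argument of Ghadimi and Lan [4]. Our last step follows its version for biased gradients, given by Ajalloeian and Stich [2], which is the closest general argument to ours. Their result assumes a bound on the bias and restricts the step size. We prove the bias bound, and we avoid the restriction by using the clipping threshold to control the second-order term, as in [3].

Moment bounds on clipping bias are well known [9, 10]. A pointwise inequality like ours, with constant $1$ in place of $1/4$, appears in [12]. Koloskova, Hendrikx and Stich [10] give a finer analysis for one block and show that clipping bias is unavoidable.

Xu and Yin [13, Remark 1] observed that Gauss–Seidel updates on a common minibatch produce a bias of the order of the step size. Their analysis descends block by block. A joint descent inequality is used in [14] for two blocks whose gradients are evaluated at the same point.

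### 2.2 Trilevel Optimization

Sato, Tanaka and Takeda [11] gave a gradient method for multilevel problems. Distributed cutting plane methods were developed in [8], in the zeroth-order setting in [7], and for more than three levels in [6]. DPDTO and its convergence theorem are due to [5], which contains the only earlier proof of that theorem known to us. Our contribution is an arrangement of the tools above that makes its three lemmas unnecessary.

## 3 Method

We recall the parts of DPDTO that enter the theorem. Write $w=(x,y,z)$, number the blocks $j=1,2,3$, and let $d_j$ be the dimension of block $j$. The partial gradient in that block is $\nabla_j$. Subscripts $1,2,3$ on thresholds, noise multipliers and moment bounds correspond to $x,y,z$ in [5].

### 3.1 Cutting Plane Relaxation

Each cut $o_l(w)\le0$ is given by a quadratic with diagonal Hessian [5, Eq. (7)]. For a multiplier $\lambda\ge0$, put

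$$
P(w)=\lambda\sum_l o_l(w)=w^\top Aw+b^\top w+\text{const},\qquad F_i=f_{1,i}+P,\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{2}
$$

Thus $A$ is diagonal, and $F$ is the Lagrangian $L_\lambda$ of [5]. With $L$ as in Assumption 4.1 below, define

$$
\ell=L+2\max\{0,\max_rA_{rr}\},\qquad \hat L=L+2\max_r|A_{rr}|. \tag{3}
$$

The constant used in [5] is $\hat L$, and $L\le\ell\le\hat L$. The cuts that DPDTO generates have Hessian $-LI$ [5, Eq. (10)]. With $R$ such cuts, $\hat L=(1+\lambda R)L$, whereas $\ell=L$.

### 3.2 Differentially Private Distributed Optimization

Fix a starting point $w^0$ and a step size $\eta>0$. Let $\operatorname{clip}_c$ be the projection onto the Euclidean ball of radius $c>0$ about the origin. In round $t$, worker $i$ computes, for $j=1,2,3$ in turn,

$$
h_{i,j,k}=\nabla_jf_{1,i}(q_{i,j};\xi_{i,j,k})+\nabla_jP(q_{i,j}),\qquad
\Delta_{i,j}=\frac1m\sum_{k=1}^m\operatorname{clip}_{c_j}(h_{i,j,k})+N_{i,j}. \tag{4}
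$$

Here the $\xi_{i,j,k}$ are data samples, and the query points are

$$
q_{i,1}=w^t,\qquad q_{i,2}=w^t-\eta(\Delta_{i,1},0,0),\qquad q_{i,3}=w^t-\eta(\Delta_{i,1},\Delta_{i,2},0).
$$

The vectors $N_{i,j}\sim\mathcal N\big(0,(2c_j\sigma_j/m)^2I_{d_j}\big)$ are independent of one another, of the samples, and of the past. We write

$$
\nu_j=\mathbb E\|N_{i,j}\|^2=\frac{4d_jc_j^2\sigma_j^2}{m^2}.
$$

The master then sets

$$
w^{t+1}=w^t-\eta g,\qquad g=(g_1,g_2,g_3),\qquad g_j=\frac1n\sum_{i=1}^n\Delta_{i,j}. \tag{5}
$$

These are the updates in [5, Eqs. (13)–(16)]. We write $\mathbb E_t$ for expectation conditional on everything before round $t$.

## 4 Theoretical Analysis

**Assumption 4.1 (Smoothness).** *Each $\nabla f_{1,i}$ is $L$-Lipschitz.*

**Assumption 4.2 (Unbiasedness and Second Moments).** *In every round, for all $i,j,k$,*

$$
\mathbb E_t[h_{i,j,k}\mid q_{i,j}]=\nabla_jF_i(q_{i,j}),\qquad \mathbb E_t\|h_{i,j,k}\|^2\le G_j^2.
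$$

Both follow from the assumptions of [5], whose proof uses a separate minibatch for each block. The constants $G_x,G_y,G_z$ are introduced there precisely as these second-moment bounds [5, Eqs. (59), (67), (79)].

Explicitly, suppose that $\mathbb E\|\nabla f_{1,i}(w;\xi)\|^2\le G_f$ and $\|w^t_j\|^2\le D_j$. Block $j$ of $q_{i,j}$ is $w^t_j$, so Minkowski's inequality shows that $G_j=\sqrt{G_f}+2\|A_j\|\sqrt{D_j}+\|b_j\|$ is admissible. Here $A_j$ and $b_j$ are the $j$th blocks of $A$ and $b$.

Let $f^*$ be any lower bound on $\mathbb EF(w^T)$. For example, it may be the infimum of $F$ over any set containing the iterates.

**Theorem 4.3 (Non-Asymptotic Convergence for Every Step Size).** *Under Assumptions 4.1 and 4.2, for all $\eta>0$ and $T\ge1$,*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le{}&\frac{2(F(w^0)-f^*)}{\eta T}+\sum_{j=1}^3\frac{G_j^4}{8c_j^2}+\ell\eta\sum_{j=1}^3\Big(c_j^2+\frac{\nu_j}n\Big)\\
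&+L^2\eta^2\big(4c_1^2+2c_2^2+4\nu_1+2\nu_2\big).
\end{aligned} \tag{6}
$$

**Proof:** See Appendix A.

**Corollary 4.4 (The Convergence Theorem of Jiao and Yang).** *Under the same assumptions, if $\eta=1/\sqrt T$ and $\hat L\ge\frac12$, then*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le{}&\frac{4(F(w^0)-f^*)}{\sqrt T}+\Big(\frac{2G_1^4}{c_1^2}+\frac{4G_2^4}{c_2^2}+\frac{4G_3^4}{c_3^2}\Big)+\frac{2\hat L^2}{\sqrt T}\sum_{j=1}^3\Big(c_j^2+\frac{\nu_j}n\Big)\\
&+\frac{\hat L^2}T\Big(18c_1^2+12c_2^2+\frac{6\nu_1+4\nu_2}n+12\nu_1+8\nu_2\Big),
\end{aligned} \tag{7}
$$

*where $f^*$ is the infimum of $F$ over the whole space or over any set containing the iterates.*

**Proof:** We have $F(w^0)\ge f^*$, $L\le\hat L$ and $\ell\le\hat L\le2\hat L^2$. Hence each of the four terms of (6) is at most the corresponding term of (7). □

**Remark 4.5 (Relation to the Printed Statement).** Substituting the values of $\nu_j$ turns (7) into [5, Eq. (18)], read as its proof requires.

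- **Expectation.** It is present up to [5, Eq. (101)] and omitted only in the final display.
- **First numerator.** It is printed as $4L_\lambda(w^0)-f^*$, which can be made arbitrarily negative by adding a constant to the objective. We use the parenthesization of [5, Eq. (118)].
- **Size of $\hat L$.** The step [5, Eq. (100)] replaces $\hat L$ by $\hat L^2$, and so uses $\hat L\ge1$. Our condition is weaker, and Theorem 4.3 needs none. Appendix B.1 treats small $\hat L$.
- **A single Lagrangian.** The statement, and the telescoping sum in [5, Eq. (100)], use one function $L_\lambda$ for all rounds. Appendix B.2 treats changing cuts.

## 5 Conclusion

A round of DPDTO is one stochastic gradient step whose bias in block $j$ is at most $G_j^2/(4c_j)+\mathcal O(\eta)$. This estimate and a single descent inequality prove the convergence theorem of [5], with better constants and for every step size.

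## A Proof of Theorem 4.3

Each update is a bounded vector plus a Gaussian, and $F$ grows at most quadratically, so all expectations below are finite. Fix a round $t$ and write $w=w^t$.

**Second moments.** An average of vectors clipped at $c_j$ has norm at most $c_j$. The noises $N_{1,j},\dots,N_{n,j}$ are centered, mutually independent, and independent of all sampled gradients in block $j$. Hence

$$
\mathbb E_t\|\Delta_{i,j}\|^2\le c_j^2+\nu_j,\qquad \mathbb E_t\|g_j\|^2\le c_j^2+\frac{\nu_j}n. \tag{8}
$$

**Bias.** Every vector $v$ satisfies $\|v-\operatorname{clip}_c(v)\|=\max\{\|v\|-c,0\}\le\|v\|^2/(4c)$, because $(\|v\|-2c)^2\ge0$. Also $\nabla_jP(q_{i,j})=\nabla_jP(w)$, because $A$ is diagonal and the two points agree in block $j$. For $h=h_{i,j,k}$, the two assumptions therefore give

$$
\begin{aligned}
\big\|\mathbb E_t\operatorname{clip}_{c_j}(h)-\nabla_jF_i(w)\big\|
&\le\mathbb E_t\|\operatorname{clip}_{c_j}(h)-h\|+\mathbb E_t\|\nabla_jf_{1,i}(q_{i,j})-\nabla_jf_{1,i}(w)\|\\
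&\le\frac{G_j^2}{4c_j}+L\eta\Big(\sum_{r<j}(c_r^2+\nu_r)\Big)^{1/2}=:B_j.
\end{aligned} \tag{9}
$$

The last step uses $\|q_{i,j}-w\|^2=\eta^2\sum_{r<j}\|\Delta_{i,r}\|^2$, Jensen's inequality and (8). Averaging over $i$ and $k$ yields $\|\mathbb E_tg_j-\nabla_jF(w)\|\le B_j$.

**Descent.** For an increment $v$, the first-order Taylor remainder of each $f_{1,i}$ is at most $\frac L2\|v\|^2$, and that of $P$ equals $v^\top Av$. So $F(w-\eta g)\le F(w)-\eta\langle\nabla F(w),g\rangle+\frac{\ell\eta^2}2\|g\|^2$. Apply $\mathbb E_t$, and use $2\langle a,\mu\rangle\ge\|a\|^2-\|\mu-a\|^2$ with $a=\nabla F(w)$ and $\mu=\mathbb E_tg$. Together with (8), this gives

$$
\|\nabla F(w^t)\|^2\le\frac2\eta\big(F(w^t)-\mathbb E_tF(w^{t+1})\big)+\sum_{j=1}^3B_j^2+\ell\eta\sum_{j=1}^3\Big(c_j^2+\frac{\nu_j}n\Big). \tag{10}
$$

Finally, $B_j^2\le G_j^4/(8c_j^2)+2L^2\eta^2\sum_{r<j}(c_r^2+\nu_r)$. Take expectations in (10) and average over $t=0,\dots,T-1$. The first term telescopes, and (6) follows. □

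**Remark A.1 (Unbounded Iterates).** Inequality (10) is conditional on the past. In Assumption 4.2, we may therefore replace $G_j$ by a random bound $\Gamma_{j,t}$ known at the start of round $t$, provided that $\mathbb E\Gamma_{j,t}^4\le G_j^4$. The choice $\Gamma_{j,t}=\sqrt{G_f}+2\|A_j\|\|w_j^t\|+\|b_j\|$ shows that bounded fourth moments of the iterates suffice. This matters because Gaussian noise prevents the iterates from lying almost surely in a fixed bounded set.

**Remark A.2 (A Shared Minibatch).** Suppose that a worker reuses one minibatch for all three blocks. Then (6) still holds if each sampled gradient $\nabla f_{1,i}(\cdot\,;\xi)$ is $L$-Lipschitz and Assumption 4.2 is imposed at $w^t$ instead of $q_{i,j}$. To see this, let $h^\circ$ be the gradient $h$ evaluated at $w^t$ with the same sample. Clipping is nonexpansive, so

$$
\|\operatorname{clip}_{c_j}(h)-h^\circ\|\le L\|q_{i,j}-w^t\|+\frac{\|h^\circ\|^2}{4c_j}.
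$$

Applying $\mathbb E_t$ gives the same bias bound $B_j$, and the rest of the proof is unchanged.

## B Discussion

### B.1 Small Smoothness Constants

**Without noise, (7) holds for every $\hat L$.** This case includes every run whose iterates lie almost surely in a fixed bounded set, which is the literal hypothesis of [5].

If all $\nu_j=0$, then $\|\operatorname{clip}_{c_j}(h)\|\le\|h\|$ and Jensen's inequality give $\mathbb E_t\|g_j\|^2\le G_j^2$. The third term of (6) can thus be replaced by

$$
\ell\eta\sum_jG_j^2\le\sum_j\Big(\frac{G_j^4}{c_j^2}+\frac{\ell^2\eta^2c_j^2}4\Big).
$$

Since $1+\frac18\le2$, $\ell\le\hat L$ and $\eta=1/\sqrt T\le1$, inequality (7) follows.

**With noise, (7) can fail for small $\hat L$.** Take $n=m=d_j=1$, $\lambda=0$, and $F(w)=L(1-\cos x)$ with exact gradients. Let $w^0=0$, $c_j=\nu_j=1$, $G_j=L$ and $T=10^4$. Then $\hat L=L$, $F(w^0)=f^*=0$, and the right side of (7) equals $L^2(0.126+10L^2)$.

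The iterate $x^t$ differs from an $\mathcal N(0,t/T)$ variable by at most $100L$. As $L\to0$, the left side of (7) divided by $L^2$ is

$$
\frac1T\sum_{t<T}\mathbb E\sin^2x^t\ \longrightarrow\ \frac1T\sum_{t<T}\frac{1-e^{-2t/T}}2\ \ge\ \frac{1+e^{-2}}4-\frac1T\ >\ 0.28.
$$

So some lower bound on $\hat L$ is necessary in Corollary 4.4.

### B.2 Changing Cuts

DPDTO refreshes its cuts every $K$ rounds. Let $F^t$ be the Lagrangian used in round $t$. It is determined before that round, and its cuts are concave. Under Assumptions 4.1 and 4.2, inequality (10) therefore holds for $F^t$ with $\ell=L$.

Summing, whenever the expectations exist, bounds $\frac1T\sum_t\mathbb E\|\nabla F^t(w^t)\|^2$ by the right side of (6), with $F(w^0)-f^*$ replaced by

$$
F^0(w^0)-f^*+\sum_{t=1}^{T-1}\mathbb E\big[F^t(w^t)-F^{t-1}(w^t)\big]. \tag{11}
$$

Here $f^*\le\mathbb EF^{T-1}(w^T)$, and only refreshes contribute to the sum.

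If $f_1$ has bounded gradient, $\lambda>0$ and a generated cut is present, the global infimum of the Lagrangian is $-\infty$. With that choice of $f^*$, (7) holds trivially. The informative choice is a minimum over a bounded region containing the iterates. The following example shows that the sum in (11) cannot then be omitted.

**The instance.** Take $n=m=d_j=\lambda=1$, exact gradients, no noise and $w^0=0$. Let $f_2=f_3=0$. Let $f_1=99y^2-200y$ for $|y|\le2$, continued along its tangents outside that interval, so that $L=198$. For large $K$, choose

$$
\frac1\eta=\sqrt T=100(K-2),\qquad c_j=T^{1/8}.
$$

We use the region $[-2,2]^3$ and the reference point $y_0=0$ in [5, Eq. (8)]. The cut [5, Eq. (10)] generated at $(0,p,0)$ is then

$$
o_p(w)=y^2-100(y-p)^2-99(x^2+z^2)-s,
$$

where $0\le s=\mathcal O(\eta)$ does not depend on $p$. The coordinates $x$ and $z$ stay at zero. When $o_p$ is the only cut, the $y$-derivative of the Lagrangian on the region is the constant $200(p-1)$.

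After each round $t=rK$, the algorithm adds the cut generated at $w^t$ and deletes every cut that is nonpositive at $w^t$ [5, Eq. (11)]. Along the trajectory described next, all gradients have norm at most $200$, so clipping is inactive for large $K$.

**The trajectory.** The cut generated at $t=0$ is deleted at once. Put $e_r=y^{rK}-1$. Then

$$
e_1=\tfrac{100}{99}\big(1-(1-198\eta)^K\big)-1\ \longrightarrow\ -0.129\ldots\qquad(K\to\infty).
$$

We claim that each later refresh keeps the new cut and no other. Let $\theta=200\eta$, so that $(K-1)\theta=2+\theta$. As long as the claim holds, each period consists of one step with the previous Lagrangian and $K-1$ steps with the new one. Hence

$$
e_2+e_1=\mathcal O(\eta),\qquad e_{r+1}+e_r=-\theta(e_r+e_{r-1})\quad(r\ge2).
$$

It follows that $e_r=(-1)^{r-1}e_1+\mathcal O(\eta)$ uniformly in $r$. For large $K$, the $e_r$ therefore alternate in sign and satisfy $0.12\le|e_r|\le0.14$.

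At each of these refreshes the new cut has value at least $0.86^2-s>0$. The old cut, if there is one, has value at most $1.14^2-100(0.24)^2<0$. This proves the claim by induction, and $y^t$ stays in $[0,2]$.

**The comparison.** For every $t>K$ we have $\|\nabla F^t(w^t)\|\ge24$, so the average squared gradient stays bounded away from zero as $K\to\infty$. On the other hand, $\hat L\le396$, and the constants $G_j$ and the values of all $F^t$ on $[-2,2]^3$ are bounded independently of $K$. The right side of (7) is thus $\mathcal O(T^{-1/4})$. So (7) does not extend to changing cuts without a correction such as (11).

## C Limitations

This paper concerns the convergence theorem of [5]. It does not reprove or use the relaxation, privacy or communication results of that paper. Like the original theorem, our bound measures stationarity of the Lagrangian and does not assert optimality for problem (1).
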